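# Recovering the order of non-identical agents in a path graph from reflected waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wave sent along a chain of non-identical agents returns an echo from each boundary that it crosses. The paper asks how accurately the first agent's response must be measured to recover the order of all $N$ agents. The agents come from a known finite catalogue and use symmetric, damped bidirectional control with two integrators. The types satisfy a convex stability condition and, if there are more than two, they differ at high frequency. It is shown that the smallest $\mathcal H_\infty$ distance between the responses of two orders is $\exp(-\Theta(N^{1/2}))$ if some pair of types produces a reflection with nonzero DC gain, and $\exp(-\Theta(N^{1/3}))$ otherwise. For almost all orders, the nearest competitor is at distance $\exp(-\Theta(N^{1/3}))$ in both cases. An explicit estimator, which uses one octave of the frequency response, attains these exponents.

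## 1. Introduction

Vehicle platoons, mass-spring structures and ladder networks are all modelled by agents connected in a path graph. Their members are seldom identical. An operator may know which types can occur without knowing where they stand, and may have access to only one end of the chain.

Most tools for such systems start from a known order. Convex frequency-domain conditions certify stability [3], and compositions of Möbius maps describe the response of the first agent [4,5]. The wave transfer function of [2] describes how a manoeuvre travels through identical agents. Martinec, Herman and Šebek [1] extended this description to non-identical agents. They showed that a change of dynamics acts as a *soft* or a *hard boundary*, computed the reflections and their DC gains, and designed controllers that remove the reflections.

Here we keep the reflections and use them as measurements. Can the first agent locate every boundary behind it, and how much error can it tolerate?

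Reconstruction of a chain from exact end data is classical [6], as is the removal of layers one at a time [7,8]. Weak transmission is known to amplify the noise in this procedure [9], and dispersive layers can destroy uniqueness [10]. These works treat continuous layer parameters. We know of no result giving the accuracy needed for a long chain built from finitely many types.

The closest quantitative result comes from trace reconstruction. Fix a circle internally tangent to the unit circle at $1$. Among nonzero polynomials of degree less than $N$ with coefficients in $\{-1,0,1\}$, the least maximum modulus on this circle is $\exp(-\Theta(N^{1/3}))$. This was proved by De, O'Donnell and Servedio [11] and by Nazarov and Peres [12], using [13,14]. A problem of this kind arises for our chain if all agents share one wave transfer function $G$ and multiple reflections are ignored: the echo is then a polynomial in $G^2$. We treat the exact, nonlinear dependence on the order. It turns out that multiple reflections can change the exponent.

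Under Assumption 1 below, the contributions are: i) matching bounds on the worst-case accuracy, with exponent $1/2$ or $1/3$ according to the DC gains of the boundaries (Theorem 1), ii) the exponent $1/3$ for almost all orders (Theorem 2), iii) an estimator attaining these exponents without a search over orders (Theorem 3), and iv) the same exponents for chains with only hard boundaries and a known first link (Corollary 1).

## 2. System model

We write $j$ for the imaginary unit and CRHP for the closed right half-plane. Positive constants $c$ and $C$ depend only on the catalogue and may change from line to line.

The catalogue consists of $q\ge2$ distinct, real rational, strictly proper open-loop transfer functions $M_1,\dots,M_q$. Put $z_t=1/M_t$ and $\alpha_t=2+z_t$. An *order* is a word $w=w_1\dots w_N$ over $\{1,\dots,q\}$. Agent $i$ applies $M_{w_i}$ to its output errors towards both neighbours, so

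$$X_{i-1}-\alpha_{w_i}X_i+X_{i+1}=0,\qquad X_0=X_{\rm ref},\qquad X_{N+1}=\tau X_N. \tag{1}$$

The free end of [1] is $\tau=1$. We also allow $\tau=0$, which is needed for hard boundaries. The catalogue, $N$ and $\tau$ are known.

**Assumption 1.**

i) As $s\to0$, $z_t(s)=m_ts^2-b_ts^3+O(s^4)$ with $m_t,b_t>0$.

ii) No $M_t$ has a CRHP zero. Let $Z(s)$ be the convex hull of $z_1(s),\dots,z_q(s)$. For each $r>0$, the distance $d(s)$ from $Z(s)$ to $[-4,0]$ is bounded away from zero on $\{\operatorname{Re}s\ge0,\ |s|\ge r\}$.

iii) Either $q=2$, or no difference $z_t-z_{t'}$ with $t\ne t'$ tends to zero as $s\to\infty$.

The assumption holds throughout. Part i) means two integrators and damping. Part ii) extends the stability condition of [1, Lemma 2] to convex combinations of types, in the spirit of [3]. Section 5 verifies all three parts for the models of [1] and shows that iii) cannot simply be dropped.

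### 2.1. Response of the first agent

Let $V_{w,i}=X_i/X_0$ and $T_w=V_{w,1}$. From (1),

$$T_\emptyset=\tau,\qquad T_{tu}=\frac1{\alpha_t-T_u},\qquad V_{w,n}=\prod_{i=1}^nT_{w_i\dots w_N}. \tag{2}$$

Since $T_{tu}-T_{tv}=T_{tu}T_{tv}(T_u-T_v)$, a common prefix $p$ of length $n$ gives

$$T_{pu}-T_{pv}=V_{pu,n}V_{pv,n}\,(T_u-T_v). \tag{3}$$

Thus the difference between two tails is attenuated once on the way in and once on the way back.

The vectors $\xi_i=(X_i,X_{i+1})^{\mathsf T}$ satisfy $\xi_{i-1}=A_{w_i}\xi_i$, where

$$A_t=\begin{pmatrix}\alpha_t&-1\\1&0\end{pmatrix},\qquad \det A_t=1.$$

Write $\Phi_p=A_{p_1}\cdots A_{p_n}$. For $\rho>0$ we use the change of coordinates

$$\Gamma_\rho=\begin{pmatrix}1&0\\1/\rho&-1/\rho\end{pmatrix},\qquad \Gamma_\rho A_t\Gamma_\rho^{-1}=\begin{pmatrix}1+z_t&\rho\\z_t/\rho&1\end{pmatrix}. \tag{4}$$

For bounded $\rho$, we have $\|\Gamma_\rho\|\,\|\Gamma_\rho^{-1}\|\le C/\rho$.

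### 2.2. Boundaries and separation

There is a soft boundary wherever $w_i\neq w_{i+1}$. By [1, Lemma 1 and Corollary 2], a wave passing from type $t$ to type $t'$ is reflected with the DC gain

$$\kappa_{\rm ab}=\frac{\sqrt{m_t}-\sqrt{m_{t'}}}{\sqrt{m_t}+\sqrt{m_{t'}}}.$$

**Definition 1.** The catalogue is *matched* if all these gains vanish, that is, if $m_1=\dots=m_q$.

**Definition 2.** The *separation* of $w$ is $\delta(w)=\min_{w'\ne w}\|T_w-T_{w'}\|_\infty$, where $w'$ ranges over the orders of the same length $N$. We put $\delta_N=\min_w\delta(w)$.

A measurement of $T_w$ with $\mathcal H_\infty$ error below $\delta(w)/2$ identifies $w$. With error $\delta(w)/2$, the data may be the midpoint of two different responses.

## 3. Separation of the orders

**Theorem 1.** *Under Assumption 1, there are $c,C>0$ such that for all sufficiently large $N$*

$$\exp(-CN^\beta)\le\delta_N\le\exp(-cN^\beta),$$

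*where $\beta=1/3$ if the catalogue is matched and $\beta=1/2$ otherwise.*

**Theorem 2.** *Under Assumption 1, there are $c,C>0$ such that for all sufficiently large $N$*

$$\exp(-CN^{1/3})\le\delta(w)\le\exp(-cN^{1/3})$$

*for all but a fraction $2\exp(-N^{1/3})$ of the orders $w$.*

The exponents can be interpreted as follows. Two different tails can agree to within $\exp(-c/\theta)$ at all frequencies below $\theta$. Higher frequencies must be stopped by the prefix. Damping attenuates them by $\exp(-cN\theta^2)$, which balances at $\theta\approx N^{-1/3}$. If the catalogue is not matched, suitably placed boundaries attenuate them by $\exp(-cN\theta)$, which balances at $\theta\approx N^{-1/2}$. Such placements are rare.

We prove the upper bounds in this section and the lower bounds in Section 4.2.

### 3.1. Properties of the waves

The first lemma gives stability and the effect of damping. It is proved in Appendix A.

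**Lemma 1.** *For every order of length $N$ and $1\le i\le N$, the function $V_{w,i}$ is stable, and*

$$|V_{w,i}(s)|\le C\min\{N^3,\max(1,|s|^{-3})\}\quad\text{in the CRHP}, \tag{5}$$

$$|V_{w,i}(j\omega)|\le C\bar\omega^{-3}\exp(-c\,\bar\omega^2i),\qquad \bar\omega=\min(|\omega|,1)>0. \tag{6}$$

Next we build a mirror from soft boundaries, following the quarter-wave stacks of optics [19]. An *$\Omega$-cell* consists of $\ell_1$ agents of type 1 followed by $\ell_2$ agents of type 2, where $\ell_t=\lceil\pi/(2\sqrt{m_t}\,\Omega)\rceil$.

**Lemma 2.** *Let $m_1\ne m_2$. There are $\eta,\Omega_0>0$ with the following property. If $0<\Omega\le\Omega_0$, $k\ge1$, and the first $n$ letters of $w$ contain $2k$ consecutive $\Omega$-cells, then*

$$|V_{w,n}(j\omega)|\le CN^6(1+\eta)^{-k}\qquad\text{for }\Omega\le|\omega|\le(1+\eta)\Omega.$$

*Proof.* By conjugation we may take $\omega>0$. For $s=j\omega$ and $\rho=\omega$, the matrix (4) equals $\exp(\omega J_t)+O(\omega^2)$, where $J_t=\left(\begin{smallmatrix}0&1\\-m_t&0\end{smallmatrix}\right)$. Since $\ell_t\omega$ is bounded, its $\ell_t$th power is $\exp(\ell_t\omega J_t)+O(\omega)$. Moreover, $\ell_t\sqrt{m_t}\,\omega=\pi/2+O(\eta+\Omega)$, so this power is

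$$\begin{pmatrix}0&1/\sqrt{m_t}\\-\sqrt{m_t}&0\end{pmatrix}+O(\eta+\Omega).$$

Hence $\Psi=A_1^{\ell_1}A_2^{\ell_2}$ satisfies

$$\operatorname{tr}\Psi=-\sqrt{m_1/m_2}-\sqrt{m_2/m_1}+O(\eta+\Omega). \tag{7}$$

For small $\eta$ and $\Omega_0$ we obtain $|\operatorname{tr}\Psi|\ge2+\eta$. As $\det\Psi=1$, one eigenvalue has modulus at least $1+\eta$, and $|\operatorname{tr}\Psi^k|\ge(1+\eta)^k-1$.

Let the cells occupy positions $i_0+1,\dots,i_2$, and put $i_1=(i_0+i_2)/2$. The identity $\Psi^k+\Psi^{-k}=(\operatorname{tr}\Psi^k)I$ gives

$$X_{i_0}+X_{i_2}=(\operatorname{tr}\Psi^k)\,X_{i_1}.$$

By (5), $|V_{w,i_1}|\le CN^3(1+\eta)^{-k}$. Finally, (5) applied to the subchain behind agent $i_1$ gives $|X_n/X_{i_1}|\le CN^3$. ∎

The lemma allows arbitrary agents on both sides of the mirror. Resonances between several mirrors therefore cost only a polynomial factor.

The third lemma supplies nearly identical tails. It is proved in Appendix B.

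**Lemma 3.** *There is $c_0>0$ such that, for all large $L$, all but at most $2^{L/2}$ words $u$ of length $L$ have a twin $v\ne u$ of length $L$ with*

$$|T_u(j\omega)-T_v(j\omega)|\le \exp(-c_0\sqrt L)\qquad\text{for }|\omega|\le c_0/\sqrt L.$$

### 3.2. Orders that are hard to distinguish

*Proof of the upper bounds in Theorems 1 and 2.* Let $u,v$ be twins of length $L$. Put $\theta=c_0/\sqrt L$ and $n=N-L$, and let $w=pu$, $w'=pv$ with a prefix $p$ of length $n$. By (3), (5) and Lemma 3,

$$\|T_w-T_{w'}\|_\infty\le CN^6\max\Big\{e^{-c_0\sqrt L},\ \sup_{|\omega|\ge\theta}|V_{w,n}(j\omega)|\Big\}. \tag{8}$$

First take $L=\lceil N^{2/3}\rceil$. For every prefix, (6) bounds the supremum by $CN\exp(-cN^{1/3})$. Thus $\delta(w)\le\exp(-cN^{1/3})$ whenever the last $L$ letters of $w$ have a twin. The remaining orders form a fraction at most $2^{-L/2}\le\exp(-N^{1/3})$. This proves the upper bound in Theorem 2, and that in Theorem 1 for a matched catalogue.

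Now let the catalogue be unmatched, and number the types so that $m_1\ne m_2$. Take $L=\lfloor N/2\rfloor$ and $\Omega_i=(1+\eta)^i\theta$ for $i\ge0$. For each $\Omega_i\le N^{-1/4}$, form a mirror of $2k$ $\Omega_i$-cells. The total length of these mirrors is at most

$$Ck\sum_{i\ge0}\Omega_i^{-1}\le Ck\sqrt N.$$

Choose $k=\lfloor c_1\sqrt N\rfloor$, with $c_1>0$ so small that this length is at most $N/2$. Concatenate the mirrors and pad them arbitrarily to obtain $p$.

For $\theta\le|\omega|\le N^{-1/4}$, Lemma 2 gives $|V_{w,n}(j\omega)|\le CN^6e^{-c\sqrt N}$. For $|\omega|\ge N^{-1/4}$, inequality (6) gives the same bound. Substitution into (8) yields $\delta_N\le\exp(-c\sqrt N)$. ∎

## 4. Estimator for the boundaries

Fix $0<\theta\le1/2$. The data are a measurable function $\hat T(j\omega)$ on the octave $\theta\le\omega\le2\theta$, with mean error

$$\varepsilon=\frac1\theta\int_\theta^{2\theta}|\hat T(j\omega)-T_w(j\omega)|\,d\omega .$$

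We remove the identified agents from the data, extrapolate the remaining response to a real point $s_0$, and read the next type there. Rounding to a catalogue entry makes each removal exact.

### 4.1. Construction

**Lemma 4.** *There are $s_0\ge1$ and $\Delta>0$ with the following property. If $u$ has length $l\ge0$ and $|y-T_{tu}(s_0)|\le\Delta$, then $t$ is the unique minimiser over $t'$ of*

$$\big|1/y+T_{1^l}(s_0)-\alpha_{t'}(s_0)\big|, \tag{9}$$

*where $1^l$ is the word of $l$ ones.*

*Proof.* Each $z_t$ is positive on $(0,\infty)$ and tends to infinity. Take $s_0$ so large that all $z_t(s_0)\ge4$ and $g=\min_{t\ne t'}|z_t(s_0)-z_{t'}(s_0)|>0$. Put $a=\max_t\alpha_t(s_0)$. By (2), every nonempty word satisfies

$$1/a\le T_u(s_0)\le1/(1+\min_tz_t(s_0))\le1/5.$$

We claim that $|T_u(s_0)-T_v(s_0)|\le g/4$ for words of equal length. If $q=2$, this follows by induction, since at $s_0$

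$$|T_{tu}-T_{t'v}|=T_{tu}T_{t'v}\,|z_{t'}-z_t+T_u-T_v|\le(g+g/4)/25.$$

If $q>2$, it holds for large $s_0$, because $g$ stays away from zero by Assumption 1 iii).

With $\Delta=g/(8a^2)$ we have $|1/y-1/T_{tu}(s_0)|\le g/7$. As $1/T_{tu}=\alpha_t-T_u$, the expression (9) is at most $g/7+g/4<g/2$ for $t'=t$. It therefore exceeds $g/2$ for every other $t'$. ∎

The extrapolation is a Carleman formula [17]. For $\operatorname{Re}s>0$ let

$$h(s)=\frac1\pi\int_\theta^{2\theta}\frac{d\omega}{s-j\omega},\qquad W(s)=\frac{s^3}{(1+s)^4}.$$

Using the boundary values of $h$ and a constant $\mu>0$, define

$$K(\omega)=\frac{W(j\omega)\exp\big(\mu\,(h(j\omega)-h(s_0))/\theta\big)}{2\pi W(s_0)\,(s_0-j\omega)}.$$

**Lemma 5.** *One can choose $\mu$, independently of $\theta$, so that $|K|\le Ce^{\mu/\theta}$ on $[\theta,2\theta]$ and every nonempty word $u$ satisfies*

$$\Big|T_u(s_0)-\int_\theta^{2\theta}K(\omega)T_u(j\omega)\,d\omega\Big|\le\Delta/2.$$

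*Proof.* The function $\operatorname{Re}h$ is the Poisson integral of the indicator of $[\theta,2\theta]$. It lies between 0 and 1, has boundary value 1 on the octave and 0 outside it, and satisfies $\operatorname{Re}h(s_0)\ge c\theta$. This gives the bound on $K$.

By (5), $|WT_u|\le C/|1+s|$ in the CRHP. Hence $WT_u\exp(\mu h/\theta)\in\mathcal H_2$, and Cauchy's formula gives $T_u(s_0)=\int_{\mathbb R}K(\omega)T_u(j\omega)\,d\omega$. Outside the octave the integrand is at most $Ce^{-c\mu}/(1+\omega^2)$. It suffices to take $\mu$ large. ∎

Let $B=C\theta^{-3}\ge1$ be the bound for all $|T_u|$ on the octave given by (5). The estimator starts from $R_0=\hat T$ and performs the following steps for $i=1,\dots,n$.

1. Set $\bar R=R_{i-1}$ where $|R_{i-1}|\le2B$, and $\bar R=0$ elsewhere.
2. Compute $y=\int_\theta^{2\theta}K\bar R\,d\omega$.
3. Let $\hat w_i$ minimise (9) with $l=N-i$. If $y=0$, choose any type.
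4. Set $R_i=\alpha_{\hat w_i}-1/R_{i-1}$, allowing the value $\infty$.

### 4.2. Accuracy of the estimator

The amplification of the error by a prefix $p$ is measured by

$$\Lambda_p=\frac1\theta\int_\theta^{2\theta}\|\Phi_p(j\omega)\|^2\,d\omega .$$

**Theorem 3.** *Under Assumption 1 there is $C$ such that, for all $1\le n\le N$ and $0<\theta\le1/2$, the estimator returns $w_1,\dots,w_n$ whenever*

$$\varepsilon\max_{0\le i<n}\Lambda_{w_1\dots w_i}\le\exp(-C/\theta). \tag{10}$$

*In particular, with a possibly larger $C$:*

*i) For $\theta=n^{-1/2}/2$ and $\varepsilon\le\exp(-Cn^{1/2})$, it succeeds for every order.*

*ii) For $\theta=n^{-1/3}/2$ and $\varepsilon\le\exp(-Cn^{1/3})$, it succeeds for every order if the catalogue is matched. For any catalogue, it succeeds outside a set of orders that does not depend on the error and has relative size at most $\exp(-n^{1/3})$.*

The proof is in Appendix C. The constants do not depend on $N$.

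*Proof of the lower bounds in Theorems 1 and 2.* Take $n=N$, let $w$ be an order covered by i) or ii), and let $w'\ne w$. On the data $\hat T=T_{w'}$ the estimator returns $w'$, since (10) holds for $w'$ with $\varepsilon=0$. These data therefore cannot be within the stated tolerance of $T_w$. Hence

$$\frac1\theta\int_\theta^{2\theta}|T_w-T_{w'}|(j\omega)\,d\omega>\exp(-CN^\beta), \tag{11}$$

with $\beta=1/2$ in case i) and $\beta=1/3$ in case ii). The left side is at most $\|T_w-T_{w'}\|_\infty$. ∎

### 4.3. Hard boundaries

Suppose now that the types belong to the links. Agent $i$ uses $M_{w_i}$ towards its predecessor and, for $i<N$, uses $M_{w_{i+1}}$ towards its follower. There are no soft boundaries, and agent $i$ is a hard boundary whenever $w_i\ne w_{i+1}$. Denote $X_1/X_{\rm ref}$ in this system by $S_w$.

**Corollary 1.** *Under Assumption 1, Theorems 1 and 2 hold for $S_w$ when the separation is taken among orders with the same first link. In Theorem 2 the exceptional fraction becomes $2\exp(-(N-1)^{1/3})$.*

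The proof is in Appendix D.

### 4.4. Discussion of the estimator

For small $\varepsilon$, and with $\theta$ chosen as in Theorem 3, the estimator identifies the first $c\ln^2(1/\varepsilon)$ agents of any chain at least that long. For most orders it identifies the first $c\ln^3(1/\varepsilon)$. Theorems 1 and 2 show that no method can guarantee higher powers of the logarithm.

One step experiment provides the data. If $x_1(t)$ is recorded with an additive error $e\in L_2(0,\infty)$, then $\hat T=s\hat X_1$ has $\varepsilon\le C\|e\|_2$ by Parseval's identity. Conversely, for every reference of unit energy, the outputs of $w$ and its nearest competitor differ by at most $\delta(w)$ in $L_2$.

The results are asymptotic, and we have not determined the best constants. Agents with one integrator, and chains containing both kinds of boundary, are not covered.

## 5. Examples

The four models simulated in [1], with the parameter $\gamma=1$, have the form

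$$M_t(s)=\frac{k_t(s+1)}{s^2(s+a_t)},\qquad k_t>0,\quad a_t>1.$$

Any finite catalogue of this form satisfies Assumption 1. Part i) holds with $m_t=a_t/k_t$ and $b_t=(a_t-1)/k_t$. The function

$$\frac{z_t(s)}s=\frac1{k_t}\Big(s+(a_t-1)\frac{s}{s+1}\Big)$$

has positive real part in the CRHP except at the origin, whereas $\operatorname{Re}(-\lambda/s)\le0$ for $\lambda\ge0$. Hence $Z(s)$ avoids $[-4,0]$. Also $d(s)\to\infty$ as $s\to\infty$, so ii) holds. The differences $z_t-z_{t'}$ are unbounded, which gives iii).

For the pair $(k_1,a_1)=(4,4)$ and $(k_2,a_2)=(1,3)$ used in [1], we get $m_1=1$, $m_2=3$ and $\kappa_{\rm ab}\approx-0.27$. The leading term of (7) is $-4/\sqrt3$, and $\delta_N=\exp(-\Theta(N^{1/2}))$. Tripling the controller gain of the second type makes the catalogue matched. The separation then improves to $\exp(-\Theta(N^{1/3}))$.

Finally, take $z_1$ as above and a small $\eta>0$, and put

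$$z_2=(1+\eta)z_1,\qquad z_3=z_1+\frac1{1+z_2}-\frac1{1+z_1}.$$

Part i) holds, with $m_3=(1-\eta)m_1$ and $b_3=(1-\eta)b_1$. Part ii) holds near the origin by the first estimate of Appendix A, uniformly for small $\eta$. It holds elsewhere because $|z_t-z_1|\le C\eta|z_1|$. For the free end, (2) gives $T_{11}=T_{32}$. Without part iii), even exact data may therefore fail to determine the order.

## 6. Conclusion

Under Assumption 1, the reflections returning to the first agent determine the whole order, but the required accuracy is stretched-exponential in the number of agents. Its exponent is $1/3$ for almost all orders. In the worst case it rises to $1/2$ exactly when some boundary reflects at zero frequency, because such boundaries can be arranged into mirrors that hide the agents behind them. The DC gain of a single boundary thus decides how well an entire chain can be identified. One octave of data and one integral per agent suffice to attain the optimal exponents.

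## Appendix A. Proof of Lemma 1

Every $z\in Z(s)$ has the form $ms^2-bs^3+O(|s|^4)$, with $m$ and $b$ in fixed compact subsets of $(0,\infty)$. For small $s$ with $x=\operatorname{Re}s\ge0$,

$$\operatorname{Re}(z/s)=x(m-2bx)+b|s|^2+O(|s|^3)\ge c|s|^2.$$

Since $\operatorname{Re}(\lambda/s)\ge0$ for $\lambda\ge0$, we get $|\lambda+z|\ge c|s|^3$. Together with Assumption 1 ii), this gives

$$d(s)\ge c\min(1,|s|^3)\quad\text{in the CRHP}. \tag{12}$$

Write (1) as $(\mathcal L+\mathcal Z)X=e_1X_0$, where $\mathcal Z=\operatorname{diag}(z_{w_i})$ and $\mathcal L$ is the real symmetric matrix with

$$f^*\mathcal Lf=|f_1|^2+\sum_{i<N}|f_{i+1}-f_i|^2+(1-\tau)|f_N|^2.$$

For a unit vector $f$, the number $\lambda=f^*\mathcal Lf$ lies in $[N^{-2},4]$, and $z=f^*\mathcal Zf$ lies in $Z(s)$. Hence $|\lambda+z|\ge d(s)$. If $|s|\le c/N$ with $c$ small, then also $|\lambda+z|\ge N^{-2}/2$. Consequently

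$$\|(\mathcal L+\mathcal Z)^{-1}\|\le C\min\{N^3,\max(1,|s|^{-3})\}. \tag{13}$$

This proves stability and (5).

For (6) we use exponential weights, as in Combes and Thomas [16]. At $s=j\omega$ we first claim that

$$|\lambda+z|\ge c\,\bar\omega^2(\bar\omega+\sqrt\lambda). \tag{14}$$

For $|\omega|\ge1$ this follows from (12). For $|\omega|\le1$ we have $|z|\le C_1\omega^2$ with some $C_1\ge1$. If $\lambda\le2C_1\omega^2$, use (12) again. Otherwise use $|\lambda+z|\ge\lambda/2$.

Let $E=\operatorname{diag}(e^{\gamma i})$ with $0<\gamma\le1$, and put $\sigma=\sum_{i<N}\bar f_if_{i+1}$. Then $|\sigma|\le1$ and

$$|\operatorname{Im}\sigma|=\Big|\operatorname{Im}\sum_{i<N}\bar f_i(f_{i+1}-f_i)\Big|\le\sqrt\lambda .$$

It follows that

$$|f^*E\mathcal LE^{-1}f-\lambda|\le2(\cosh\gamma-1)+2\sqrt\lambda\sinh\gamma\le2\gamma^2+3\gamma\sqrt\lambda .$$

For $\gamma=c_2\bar\omega^2$ with $c_2$ small, this is at most half of the right side of (14). Hence $\|(E\mathcal LE^{-1}+\mathcal Z)^{-1}\|\le C\bar\omega^{-3}$. Since $(E\mathcal LE^{-1}+\mathcal Z)EX=e^\gamma e_1X_0$, we obtain (6). ∎

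## Appendix B. Proof of Lemma 3

We use a counting argument of the kind found in [14,15]. Put $(P_u,Q_u)^{\mathsf T}=\Phi_u(1,\tau)^{\mathsf T}$, so that $P_u=1/V_{u,L}$ and $Q_u=T_uP_u$. Both are real polynomials in $z_1,\dots,z_q$ and are therefore analytic in a fixed disc around the origin.

For small $r$, formula (4) with $\rho=r$ gives

$$\|\Phi_u(s)\|\le Cr^{-1}\exp(C_0Lr)\qquad\text{on }|s|=r,$$

for some constant $C_0$. Take $D=\lfloor\sqrt L/5\rfloor$ and $r=D/(2C_0L)$. For large $L$, both $|P_u|$ and $|Q_u|$ are at most $e^D$ on this circle. Their Taylor coefficients in the variable $s/r$ are thus real numbers in $[-e^D,e^D]$.

Divide this interval into at most $3e^{2D}$ pieces of length at most $e^{-D}$. Classify the words by the pieces containing the first $D$ coefficients of $P_u$ and of $Q_u$. The number of classes is at most

$$(3e^{2D})^{2D}\le e^{7D^2}\le2^{L/2}.$$

At most $2^{L/2}$ words are therefore alone in their class.

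If $u$ and $v$ share a class and $|s|\le e^{-2}r$, then

$$|P_u-P_v|\le e^{-D}\sum_{k<D}e^{-2k}+2e^D\sum_{k\ge D}e^{-2k}\le4e^{-D}.$$

The same bound holds for $|Q_u-Q_v|$. The identity

$$T_u-T_v=V_{u,L}\big[(Q_u-Q_v)-T_v(P_u-P_v)\big]$$

and (5) give $|T_u-T_v|(j\omega)\le CL^6e^{-D}$ for $|\omega|\le e^{-2}r$. Since $D$ and $1/r$ are both of order $\sqrt L$, the lemma follows. ∎

## Appendix C. Proof of Theorem 3

Suppose that a prefix $p$ of $w=pu$ has been identified correctly, and let $R$ be the current data. At each frequency, the vectors $(1,R)^{\mathsf T}$ and $(1,T_u)^{\mathsf T}$ are proportional to $\Phi_p^{-1}(1,\hat T)^{\mathsf T}$ and $\Phi_p^{-1}(1,T_w)^{\mathsf T}$, respectively. Consider their chordal distance

$$\chi=\frac{|R-T_u|}{\sqrt{1+|R|^2}\sqrt{1+|T_u|^2}}\le1,$$

extended by continuity to $R=\infty$. It is the modulus of the determinant of the two vectors divided by the product of their lengths. The matrix $\Phi_p^{-1}$ preserves determinants and shrinks lengths by at most the factor $\|\Phi_p\|$. Hence

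$$\chi\le\|\Phi_p\|^2\,|\hat T-T_w|.$$

If $|R|\le2B$, then $|\bar R-T_u|\le4B^2\chi$ directly. If $|R|>2B$, then $\chi\ge1/(4B)$ and $|\bar R-T_u|\le B$, so the same bound holds. Using $\chi\le\sqrt\chi$, the Cauchy–Schwarz inequality and Lemma 5, we get

$$|y-T_u(s_0)|\le\frac\Delta2+Ce^{\mu/\theta}\,\theta B^2\sqrt{\varepsilon\Lambda_p}.$$

Under (10) with a large enough constant, this is at most $\Delta$. By Lemma 4 the next type is correct, and induction proves the first assertion.

It remains to bound $\Lambda_p$. Let $\bar m$ be the mean of $m_1,\dots,m_q$. Denote by $\tilde A_t$ the matrix (4) with $s=j\omega$ and $\rho=\sqrt{\bar m}\,\omega$. Uniformly for $0<\omega\le1$,

$$\tilde A_t^*\tilde A_t=I+\omega\,\frac{\bar m-m_t}{\sqrt{\bar m}}\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\omega^2). \tag{15}$$

Thus $\|\tilde A_t\|\le1+C\omega$, and every prefix of length at most $n$ satisfies

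$$\Lambda_p\le C\theta^{-2}\exp(Cn\theta).$$

This proves i). For a matched catalogue the linear term in (15) vanishes, so

$$\Lambda_p\le C\theta^{-2}\exp(Cn\theta^2). \tag{16}$$

This proves the first part of ii).

For any catalogue, the linear term in (15) has mean zero over the types. This is the familiar reason for the weak scattering of long waves in random chains [18]. For a uniformly random type $t$ and a fixed matrix $Y$, the Frobenius norm therefore satisfies

$$\mathbb E\|\tilde A_tY\|_F^2\le(1+C\omega^2)\|Y\|_F^2.$$

The letters of a uniformly random order are independent, so (16) holds in expectation. With $\theta=n^{-1/3}/2$ we obtain

$$\mathbb E\sum_{i<n}\Lambda_{w_1\dots w_i}\le\exp(C_2n^{1/3})$$

for some constant $C_2$. By Markov's inequality, the sum exceeds $\exp((C_2+1)n^{1/3})$ for at most a fraction $\exp(-n^{1/3})$ of the orders. For all other orders, (10) holds when the constant in ii) is large enough. ∎

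## Appendix D. Proof of Corollary 1

Define $F_i=M_{w_i}(X_{i-1}-X_i)$ for $1\le i\le N$, and put $F_{N+1}=0$ and $F_0=X_0+F_1$. Then $X_i=F_i-F_{i+1}$ for $0\le i\le N$, and

$$z_{w_i}F_i=F_{i-1}-2F_i+F_{i+1}.$$

So $F$ satisfies (1) with $\tau=0$. In the rest of the proof, $T$ refers to this value of $\tau$. For $w=tu$,

$$U_w:=\frac{F_1}{X_0}=\frac{T_w}{1-T_w}=\frac1{1+z_t-T_u},\qquad S_w=1-z_tU_w.$$

The equations for $F_1,\dots,F_N$ with input $X_0$ have the matrix of Appendix A for $\tau=1$, with the indices reversed. By (13), the chain is stable and $\|U_w\|_\infty\le CN^3$. Also $\|z_tU_w\|_\infty\le CN^6$, because $z_tU_w=1-(1-T_u)U_w$.

For $w'=tv$ we have

$$S_{w'}-S_w=z_tU_wU_{w'}(T_u-T_v)=\frac{z_t\,(T_w-T_{w'})}{(1-T_w)(1-T_{w'})}.$$

The first expression gives $\|S_w-S_{w'}\|_\infty\le CN^9\|T_u-T_v\|_\infty$. The upper bounds follow from those for words of length $N-1$.

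On the octave, $|z_t|\ge c\theta^2$, and both $|1-T_w|$ and $|1-T_{w'}|$ are at most $C\theta^{-3}$. The second expression therefore gives

$$|T_w-T_{w'}|(j\omega)\le C\theta^{-8}\|S_w-S_{w'}\|_\infty,\qquad\theta\le\omega\le2\theta.$$

The lower bounds follow from (11). ∎
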